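# The Price of Neuron Sharing in Multi-Output Neural Networks: Sharp Rates for Negative Transfer

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the statistical cost of neuron sharing, the tendency of weight decay to make all outputs of a network use the same neurons. Consider $D$ regression tasks in the unit ball of the ReLU variation space on $[0,1]^d$, observed with noise at $N$ points. One network per task attains the minimax error $N^{-(d+3)/(2d+3)}$. We prove that a single $D$-output network of unlimited width, trained to global optimality with the best weight-decay parameter, has worst-case error per task of exact order
$$\min\Big\{D^{\frac d{2d+3}}N^{-\frac{d+3}{2d+3}},\;N^{-\frac3{d+3}}\Big\}.$$
Joint training therefore loses a power of the number of tasks. From $D=N^{d/(d+3)}$ on, it is no better than a kernel method and suffers the curse of dimensionality. Depth does not remove the effect. For well-separated inputs in dimension $d\asymp\log N$, weight decay at depth $L\ge3$ has error $(D/N)^{1/L}$ up to logarithmic factors. The curse also applies to gradient descent on any architecture with a standard linear output layer, even when each task is a single neuron. We also obtain the minimax rate over balls of the vector-valued variation space, with sharp dependence on the output dimension.

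## 1. Introduction

Shallow single-output networks trained with weight decay are well understood through their *variation spaces* (Barron, 1993; Bach, 2017). Over a ball of the ReLU variation space, their estimation error is at most of order $N^{-1/2}$ in every input dimension $d$. No linear method, and hence no fixed kernel, does better than $N^{-3/(d+3)}$ (Parhi and Nowak, 2023). This gap is a principal theoretical argument for learning features.

Shenouda, Parhi, Lee, and Nowak (2024) extended the framework to multiple outputs. They identified the *vector-valued variation norm* that weight decay penalizes and proved a dimension-free approximation rate. They also showed that this norm makes outputs share neurons, which they proposed as an explanation for the success of multi-task learning. Their results are deterministic, and they left estimation rates open (their Remark 4). The basic statistical question thus remained: when the outputs share neurons, how well is each task learned?

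We answer this question with matching upper and lower bounds. In the worst case, sharing does not improve the rate, and it can cost the whole advantage of neural networks over kernels. This *negative transfer* occurs at unlimited width and at the global optimum, so neither limited capacity nor failed optimization explains it. The mechanism is that a neuron needed by one task is available to all $D$ outputs, and each output fits noise with it. Suppressing this noise requires $\sqrt D$ times more weight decay, which then erases neurons that serve only one task.

### 1.1 Organization and Main Contributions

Section 2 sets up the regression problem. In Section 3 we determine the minimax rate over balls of the vector-valued variation space (Theorem 4). Weight decay attains this rate, and so does training each output separately.

Section 4 contains the main result (Theorem 5), the exact order of negative transfer for $D$ tasks of unit variation norm. It has no logarithmic factors, and the lower bound allows an oracle to tune the weight decay after seeing the labels.

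Section 5 treats deep networks. For global minimizers of depth $L$, joint training amounts to dividing the sample size by $D$ (Theorem 9). We then characterize all learners that are equivariant under rotations of the outputs, which include stochastic gradient descent (Theorem 11). With $D_*=\min\{D,N^{d/(d+3)}\}$, the fixed-dimensional results are as follows.

| Learner | Worst-case error per task |
|---|---|
| One shallow network per task (minimax optimal) | $N^{-\frac{d+3}{2d+3}}$ |
| Best equivariant learner, up to a factor $\log N$ | $N^{-\frac{d+3}{2d+3}}+D_*/N$ |
| One shared shallow network with weight decay | $D_*^{\frac d{2d+3}}N^{-\frac{d+3}{2d+3}}$ |

## 2. Weight Decay and Multi-Task Regression

Let $\sigma(t)=\max\{t,0\}$ and $\bar x=(x,1)$. The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm. Fix distinct inputs $x_1,\dots,x_N\in\mathbb R^d$, and let $\phi_w=(\sigma(w^T\bar x_i))_{i\le N}\in\mathbb R^N$. We identify an $\mathbb R^D$-valued function with the matrix $G\in\mathbb R^{N\times D}$ of its values and set
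$$\|G\|_{\mathcal V}=\min\Big\{\sum_k\|v_k\|\;:\;G=\sum_k\phi_{w_k}v_k^T,\ \|w_k\|=1\Big\}.$$
By the representer theorem of Shenouda et al. (2024), this is the least vector-valued variation norm of a function with these values. The dual norm is $\|R\|_*=\max_{\|w\|=1}\|R^T\phi_w\|$, and $\mathcal C$ denotes its unit ball. By the triangle inequality, the columns $G_j$ of $G$ satisfy
$$\Big(\sum_j\|G_j\|_{\mathcal V}^2\Big)^{1/2}\le\|G\|_{\mathcal V}\le\sum_j\|G_j\|_{\mathcal V}.\tag{1}$$

We observe $Y=F+\Xi$, where $\Xi$ has independent standard Gaussian entries. As in Parhi and Nowak (2023), an estimate is compared with the noiseless values at the inputs:
$$\operatorname{err}(\hat F)=\frac{\|\hat F-F\|^2}{ND}.$$
Test error is treated in Corollary 8 and Theorem 11. The class of $D$ tasks of unit norm, with no assumed relation between them, is
$$\mathcal T_D=\{F:\|F_j\|_{\mathcal V}\le1,\ j=1,\dots,D\}.$$

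*Joint training* solves, over networks of any width,
$$\min_{\{w_k,v_k\}}\ \frac12\Big\|Y-\sum_k\phi_{w_k}v_k^T\Big\|^2+\frac\lambda2\sum_k\big(\|w_k\|^2+\|v_k\|^2\big).\tag{2}$$
*Separate training* solves the single-output version for each column of $Y$. By the neural balance theorem (see Shenouda et al., 2024), the fitted values $\hat F_\lambda$ of (2) are the unique minimizer of $\frac12\|Y-G\|^2+\lambda\|G\|_{\mathcal V}$. Write $Z=\hat F_\lambda-F$ for the error and $R=Y-\hat F_\lambda=\Xi-Z$ for the residual. The optimality conditions are
$$R\in\lambda\mathcal C,\qquad\langle R,\hat F_\lambda\rangle=\lambda\|\hat F_\lambda\|_{\mathcal V}.\tag{3}$$
The amount of fitted noise is measured by the nonincreasing function $\Delta(\lambda)=\operatorname{dist}(\Xi,\lambda\mathcal C)$, the *noise barrier* of Bellec (2018).

**Lemma 1.** *For every $\lambda>0$ and every $G$,*
$$\Delta(\lambda)^2\le\|\hat F_\lambda-F\|^2\le\Delta(\lambda)^2+\|F-G\|^2+4\lambda\|G\|_{\mathcal V}.$$

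**Proof.** The first inequality holds because $\Xi-Z\in\lambda\mathcal C$. For the second, write $\Xi=\Xi_1+\Xi_2$ with $\Xi_2\in\lambda\mathcal C$ and $\|\Xi_1\|=\Delta(\lambda)$. By (3), $\langle\hat F_\lambda-G,R-\Xi_2\rangle\ge-2\lambda\|G\|_{\mathcal V}$. With $A=F-G$, this reads
$$\|Z\|^2\le\langle Z,\Xi_1-A\rangle+\langle A,\Xi_1\rangle+2\lambda\|G\|_{\mathcal V}.$$
Now bound the first term by $\frac12\|Z\|^2+\frac12\|\Xi_1-A\|^2$. ∎

We use two elementary facts repeatedly.

- **(F1)** A $\chi^2_k$ variable is smaller than $k/4$ with probability at most $e^{-k/4}$.
- **(F2)** If $\epsilon$ is a uniform sign and $y\sim\mathcal N(\epsilon t,1)$, every estimate $\hat\epsilon(y)$ has $\mathbb E(\hat\epsilon-\epsilon)^2\ge1-2t^2$. Indeed, the Bayes risk is $1-\mathbb E\tanh^2(ty)$, and $\mathbb E\tanh^2(ty)\le\min\{1,t^2(1+t^2)\}$.

## 3. Minimax Rates for Vector-Valued Variation Spaces

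Inputs in $[0,1]^d$ are *regular* if each dyadic subcube of side $h\ge N^{-1/(d+1)}$ contains between $Nh^d/2$ and $2Nh^d$ of them. Large grids are regular, and so are independent uniform inputs with probability tending to one.

Except in Section 5.1, we assume that the inputs are regular and that $N\ge N_0(d)$. The constants $c,C$, and those implicit in $\asymp$, depend only on $d$. In particular, they do not depend on $D$. A *scale* is a number $h=2^{-j}\le1$, and we set
$$\gamma_h=(Nh^3)^{1/2}.$$
The next lemma collects the geometry that we need. Its proof is in Appendix A.

**Lemma 2.** *Let $h\ge4N^{-1/(d+1)}$ be a scale.*

*(i) There is a set $\mathcal W_h$ of at most $Ch^{-d}$ weights, each of norm at most $C$, with the following property. For every unit $w$ we can write $\phi_w=\ell_w+\psi_w$, where $\ell_w$ is in the absolutely convex hull of $\{\phi_v:v\in\mathcal W_h\}$, $\|\psi_w\|\le C\gamma_h$, and $\|\psi_w\|_{\mathcal V}\le C$. We denote the span of these $\phi_v$ by $\mathcal S_h$.*

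*(ii) Let $g$ be a standard Gaussian vector. Let $\Gamma$ be a linear map whose values are matrices with columns orthogonal to $\mathcal S_h$, and suppose that $\mathbb E\|\Gamma(g)^T\psi\|^2\le\|\psi\|^2$ for all $\psi\in\mathbb R^N$. For each $\delta>0$ there is $T$, depending only on $\delta$ and $d$, such that*
$$\mathbb E\operatorname{dist}(g,\mathcal K)^2\le\delta h^{-d},\qquad\text{where }\mathcal K=\{g':\|\Gamma(g')\|_*\le T\gamma_h\}.$$

*(iii) There is a subspace $\mathcal U_h\subset\mathbb R^N$ of dimension $h^{-d}$ such that $\|G\|_{\mathcal V}\le Ch^{-d/2}\gamma_h^{-1}\|G\|$ for every matrix $G$ with columns in $\mathcal U_h$.*

Parts (ii) and (iii) determine the noise barrier: weight decay of strength $\sqrt D\gamma_h$ lets about $Dh^{-d}$ dimensions of noise through.

**Lemma 3.** *There are constants $c_0,C_0>0$ such that, for $h$ as in Lemma 2,*
$$\mathbb E\,\Delta(C_0\sqrt D\gamma_h)^2\le CDh^{-d},\qquad\mathbb P\Big(\Delta(c_0\sqrt D\gamma_h)^2<\tfrac1{16}Dh^{-d}\Big)\le e^{-Dh^{-d}/4}.$$

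**Proof.** Let $P$ project onto $\mathcal S_h$. Apply Lemma 2(ii) with $g=\Xi$, $\Gamma(\Xi)=(I-P)\Xi/\sqrt D$, and $\delta=1$, and set $C_0=T$. If $\Xi'$ is the point of $\mathcal K$ nearest to $\Xi$, then $(I-P)\Xi'\in C_0\sqrt D\gamma_h\,\mathcal C$. Its squared distance from $\Xi$ is at most $\|P\Xi\|^2+\|\Xi-\Xi'\|^2$, which has mean at most $CDh^{-d}$.

Now let $P$ project onto $\mathcal U_h$. Every $R\in\lambda\mathcal C$ satisfies
$$\|PR\|^2=\langle R,PR\rangle\le\lambda\|PR\|_{\mathcal V}\le C\lambda h^{-d/2}\gamma_h^{-1}\|PR\|.$$
For $\lambda=c_0\sqrt D\gamma_h$ with $c_0$ small, this gives $\|PR\|\le\frac14(Dh^{-d})^{1/2}$. By (F1), $\|P\Xi\|\ge\frac12(Dh^{-d})^{1/2}$ outside an event of the stated probability. ∎

By Lemmas 1 and 3, joint training with $\lambda=C_0\sqrt D\gamma_h$ satisfies, for every $G$,
$$\mathbb E\|\hat F-F\|^2\le CDh^{-d}+\|F-G\|^2+C\sqrt D\,\gamma_h\|G\|_{\mathcal V}.\tag{4}$$
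Separate training with $\lambda=C_0\gamma_h$ therefore satisfies
$$\mathbb E\|\hat F-F\|^2\le CDh^{-d}+\|F-G\|^2+C\gamma_h\sum_j\|G_j\|_{\mathcal V}.\tag{5}$$

**Theorem 4.** *Suppose that $N^{-1}\le B^2/D\le N^{d/(d+3)}$. Then*
$$\inf_{\hat F}\ \sup_{\|F\|_{\mathcal V}\le B}\mathbb E\operatorname{err}(\hat F)\asymp\Big(\frac{B^2}D\Big)^{\frac d{2d+3}}N^{-\frac{d+3}{2d+3}},$$
*where the infimum is over all estimators. Both joint and separate training attain this rate.*

**Proof.** Let $h$ be the smallest scale with $h\ge(NB^2/D)^{-1/(2d+3)}$. The claimed rate is of order $h^{-d}/N$, and $\sqrt D\gamma_hB\asymp Dh^{-d}$. By (1), $\sum_j\|F_j\|_{\mathcal V}\le\sqrt DB$. The upper bounds now follow from (4) and (5) with $G=F$.

For the lower bound, take an orthonormal basis $(b_k)$ of $\mathcal U_h$ and let $F=t\sum_{k,j}\epsilon_{kj}b_ke_j^T$ with independent uniform signs. Lemma 2(iii) gives $\|F\|_{\mathcal V}\le Ct\sqrt D\,h^{-d}/\gamma_h$, which is at most $B$ for a small constant $t\le1/2$. By (F2), each of the $Dh^{-d}$ coefficients contributes at least $t^2/2$ to the Bayes risk. ∎

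A small vector-valued norm expresses that the tasks have neurons in common. Theorem 4 shows that, on such balls, joint training has no advantage over separate training in its dependence on $N$ or $D$.

## 4. Negative Transfer in Neural Network Solutions

We now assume only that each task is simple. Define
$$D_*=\min\{D,N^{\frac d{d+3}}\},\qquad\rho=D_*^{\frac d{2d+3}}N^{-\frac{d+3}{2d+3}}=\min\Big\{D^{\frac d{2d+3}}N^{-\frac{d+3}{2d+3}},\,N^{-\frac3{d+3}}\Big\}.$$

**Theorem 5.** *The following hold for every $D\ge1$.*

*(a) The minimax error over $\mathcal T_D$ is of order $N^{-(d+3)/(2d+3)}$, and separate training attains it.*

*(b) There is $\lambda>0$ such that $\mathbb E\operatorname{err}(\hat F_\lambda)\le C\rho$ for all $F\in\mathcal T_D$.*

*(c) There is $F\in\mathcal T_D$ such that, with probability at least $1-2e^{-cND\rho}$,*
$$\inf_{\lambda>0}\operatorname{err}(\hat F_\lambda)\ge c\rho.$$

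By (a), part (c) cannot follow from a minimax argument. We instead construct tasks that are small in Euclidean norm but cannot be approximated without a large vector-valued norm. The construction is in Appendix B.

**Lemma 6.** *Let $h\ge N^{-1/(d+3)}$ be a scale. Put $n=\min\{D,h^{-d}\}$, $B=\sqrt{Dn}$, and $\varepsilon=B\gamma_hh^{d/2}$. There is $F\in\mathcal T_D$ with $\|F\|\le C\varepsilon$ such that*
$$\|G-F\|\le c\varepsilon\quad\Longrightarrow\quad\|G\|_{\mathcal V}\ge cB.$$

**Proof of Theorem 5.** (a) For the upper bound, apply Theorem 4 with $D=B=1$ to each column. For the lower bound, draw the columns independently from the prior in its proof and use (F2).

(b) If $D\le N^{d/(d+3)}$, use Theorem 4 with $B=D$, which applies by (1). Otherwise take a scale $h\asymp N^{-1/(d+3)}$, so that $\gamma_h^2\asymp h^{-d}$. Replace each $\phi_w$ by $\ell_w$ in a minimal representation of each column of $F$. This gives $G=\sum_{v\in\mathcal W_h}\phi_va_v^T$ with $\sum_v|a_{vj}|\le1$ for every $j$, and $\|F-G\|^2\le CD\gamma_h^2$. By Cauchy–Schwarz,
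$$\|G\|_{\mathcal V}\le C\sum_v\|a_v\|\le C(Dh^{-d})^{1/2}.$$
Each term in (4) is then at most $CDh^{-d}\asymp ND\rho$.

(c) Let $h$ be the smallest scale with $h\ge(ND_*)^{-1/(2d+3)}$. Then $2^{-d}D_*\le h^{-d}\le N^{d/(d+3)}$. Lemma 6 therefore applies with $n\asymp D_*$ and
$$\varepsilon^2=DnNh^{d+3}\asymp Dh^{-d}\asymp ND\rho.$$
Take $F$ from that lemma and put $\lambda'=C_0\sqrt D\gamma_h$. The function $\Delta(\lambda')$ is $1$-Lipschitz in $\Xi$. By Lemma 3 and Gaussian concentration, $\Delta(\lambda')\le C\varepsilon$ with probability at least $1-e^{-\varepsilon^2/2}$. We work on this event.

*Step (i): A small error forces weak regularization.* Consider any $\lambda$ for which $\|Z\|\le c\varepsilon$, with $c$ as in Lemma 6. For other $\lambda$ there is nothing to prove. Then
$$\|\hat F_\lambda\|\le C\varepsilon,\qquad\|\hat F_\lambda\|_{\mathcal V}\ge cB.\tag{6}$$
Split $\Xi$ into a point of $\lambda'\mathcal C$ and a remainder of norm $\Delta(\lambda')$. By (3),
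$$\lambda\|\hat F_\lambda\|_{\mathcal V}=\langle\Xi-Z,\hat F_\lambda\rangle\le\lambda'\|\hat F_\lambda\|_{\mathcal V}+\big(\Delta(\lambda')+\|Z\|\big)\|\hat F_\lambda\|.$$
Hence $\lambda\le\lambda'+C\varepsilon^2/B\le C_1\sqrt D\gamma_h$ for a constant $C_1$.

*Step (ii): Weak regularization fits noise.* Let $A$ be a constant power of two with $c_0A^{3/2}\ge C_1$. For large $N$, the number $H=Ah$ is a scale, and $\lambda\le c_0\sqrt D\gamma_H$. Lemmas 1 and 3 give
$$\|Z\|^2\ge\Delta(c_0\sqrt D\gamma_H)^2\ge\tfrac1{16}DH^{-d}\ge c\varepsilon^2.$$
The middle inequality fails with probability at most $e^{-DH^{-d}/4}$, on an event that does not depend on $\lambda$. ∎

**Remark 7.** Adding task-specific neurons under the same weight decay does not help. Such a neuron is an ordinary neuron whose output weight has one nonzero entry, so $\hat F_\lambda$ is unchanged. Replacing $\|v_k\|_2$ by $\|v_k\|_1$ in the variation norm does help, because the problem then decouples into separate training. Shenouda et al. (2024) showed that these two norms are equivalent as Banach norms. Their worst-case errors over $\mathcal T_D$ differ by the factor $D_*^{d/(2d+3)}$.

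### 4.1 The Return of the Curse of Dimensionality

For fixed $D$, joint training has a rate faster than $N^{-1/2}$ in every dimension. For $D\ge N^{d/(d+3)}$, its rate is $N^{-3/(d+3)}$, the rate of linear methods. Theorem 5 describes the whole transition between the two.

The lower bound also holds for test error, provided that the fitted norm is not excessively large. For a target $f$, the *test error* of $\hat f$ is $D^{-1}\int_{[0,1]^d}\|\hat f-f\|^2dx$. The following is proved in Appendix C.

**Corollary 8.** *Let the inputs be independent and uniform on $[0,1]^d$. Put $B_{\max}=c(ND\rho)^{1/2}(\log N)^{-3/2}$ for a small constant $c$, and suppose that $D\le B_{\max}$. There is a target $f$, each component of which has variation norm at most $1$, such that the following holds with probability at least $0.9$. For every $\lambda>0$, every solution of (2) with variation norm at most $B_{\max}$ has test error at least $c\rho$.*

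If $D\le N^\theta$ with $\theta<d/(d+3)$, then $B_{\max}$ exceeds the norm of the target by a power of $N$. For $D\ge N^{d/(d+3)}$, Theorem 11 gives test error at least $c\rho$ with no condition on the norm.

## 5. Negative Transfer in Deep Neural Networks

### 5.1 Global Minimizers of Weight Decay

Consider networks $f_\theta(x)=W_L\sigma(W_{L-1}\cdots\sigma(W_1\bar x))$ of arbitrary widths, trained by
$$\min_\theta\ \frac12\sum_{i=1}^N\|y_i-f_\theta(x_i)\|^2+\frac\lambda2\sum_{l=1}^L\|W_l\|^2,\tag{7}$$
where $y_i$ is the $i$th row of $Y$. Minimizers exist because each hidden layer can be reduced to $N^2$ neurons without increasing the objective (Shenouda et al., 2024; Ongie and Parhi, 2026). In this subsection, constants depend only on $L$.

**Theorem 9.** *Let $L\ge3$ and $1\le D\le N/8$. Let the inputs be unit vectors in $\mathbb R^d$ with $x_i^Tx_j\le1/2$ for $i\ne j$.*

*(a) There is $\lambda>0$ such that, for all $F\in\mathcal T_D$, the minimizers of (7) satisfy*
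$$\mathbb E\operatorname{err}(\hat F)\le C_L\,d\,(D/N)^{1/L}.$$

*(b) There is $F\in\mathcal T_D$ such that, with probability at least $1-e^{-ND/4}$, every minimizer of (7), for every $\lambda>0$, satisfies*
$$\operatorname{err}(\hat F)\ge\frac{c_L}{d^{7/2}\log^3N}\,(D/N)^{1/L}.$$

The proof is in Appendix D. Random unit vectors satisfy the hypothesis with high probability once $d$ is a large enough multiple of $\log N$. For $d\asymp\log N$, the error is thus $(D/N)^{1/L}$ up to logarithmic factors. The case $D=1$ describes separate training, so joint training has the error of separate training with $N/D$ samples. This matches Theorem 5, whose rate tends to $(D/N)^{1/2}$ as $d\to\infty$ when $D\le N$.

### 5.2 Gradient Descent and Arbitrary Architectures

Training need not reach a global minimizer, and practical architectures differ from (7). Many of them have the following symmetry.

**Definition 10.** A possibly randomized learner is *equivariant* if, for every orthogonal $Q\in\mathbb R^{D\times D}$, its predictor trained on the labels $Qy_i$ has the same law as $Q\hat f$, where $\hat f$ is trained on the labels $y_i$.

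Consider any architecture that ends in a linear layer initialized at zero or with i.i.d. centered Gaussian entries. Rotating that layer together with the labels is an orthogonal change of parameters that preserves the squared loss. Hence gradient descent and its stochastic version are equivariant, with or without momentum, weight decay, and early stopping. So is $\hat F_\lambda$. Coordinatewise methods such as Adam are not covered.

**Theorem 11.** *Let $D\ge2$.*

*(a) There is $F\in\mathcal T_D$, each of whose columns is a single neuron or zero, on which every equivariant learner has*
$$\mathbb E\operatorname{err}(\hat F)\ge c\,D_*/N=c\min\{D/N,\ N^{-\frac3{d+3}}\}.$$
*The same bound holds for the expected test error with independent uniform inputs.*

*(b) Some equivariant learner has $\mathbb E\operatorname{err}(\hat F)\le C\big(N^{-(d+3)/(2d+3)}+D\log N/N\big)$ for all $F\in\mathcal T_D$.*

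The proof is in Appendix E. Together with Theorem 5, this gives the table in Section 1.1. For $D\ge N^{d/(d+3)}$, the curse of dimensionality follows from symmetry alone. When $D$ is a smaller positive power of $N$, weight decay is polynomially worse than symmetry requires.

## 6. Related Work

### 6.1 Variation Spaces and Estimation Rates

For $D=1$, the rate in Theorem 4 was obtained up to logarithms by Parhi and Nowak (2023); see also Yang and Zhou (2024). The interpolation in parameter space behind Lemma 2(i) follows Siegel and Xu (2024), who found the sharp entropy and widths of the scalar space. Lemma 2(iii) is a vector-valued form of a known Sobolev embedding (Bach, 2017; Mao et al., 2024). Yang and Shi (2026) study approximation and generalization in variation spaces of operators. We know of no earlier matching bounds in both $N$ and $D$.

### 6.2 Multi-Task Learning and Negative Transfer

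The closest work is that of Nakhleh et al. (2024). They showed that univariate multi-task interpolation generically coincides with a kernel method. They also showed that, with many tasks, each task approximately solves a ridge problem over the learned neurons. These are structural results, and the multivariate kernel depends on the data. Theorem 5 quantifies how much adaptivity is lost.

For finite linear models, group penalties are known to be harmful when supports overlap little (Huang and Zhang, 2010; Negahban and Wainwright, 2011; Obozinski et al., 2011). This observation is the starting point for Lemma 6. The design conditions in those works fail for the continuum of ReLU neurons. Other accounts of negative transfer rest on limited capacity (Khan, 2026) or conflicting gradients (Yu et al., 2020).

Our results are compatible with the positive results of Maurer et al. (2016) and Collins et al. (2024). Our bounds are worst-case, and their constants depend on $d$. They do not exclude gains on particular task families or in the dependence on $d$.

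### 6.3 Symmetry and Depth

Lower bounds from invariance under rotations of the *inputs* go back to Ng (2004) and Warmuth and Vishwanathan (2005). Theorem 11 applies this idea to the outputs. The $2/L$-homogeneity of the deep weight-decay cost, used in Theorem 9, is studied by Jacot (2023) and Ongie and Parhi (2026).

## 7. Conclusion

We determined the worst-case statistical effect of neuron sharing. For shallow networks it costs a factor $D^{d/(2d+3)}$, until the error reaches that of kernel methods. Negative transfer persists at every depth, and gradient descent reaches the same endpoint because of its symmetry in the outputs.

Several questions remain open. Theorem 9 concerns error at the inputs and leaves a gap that is polynomial in $d$ and $\log N$. Corollary 8 excludes solutions of very large norm. Theorem 11 leaves one logarithmic factor.

## Appendix A. Proof of Lemma 2

We use two results for a standard Gaussian vector $g$. The Gaussian correlation inequality (Royen, 2014) states that $\mathbb P(g\in\bigcap_i\mathcal K_i)\ge\prod_i\mathbb P(g\in\mathcal K_i)$ for closed symmetric convex sets $\mathcal K_i$. The transport inequality of Talagrand (1996), applied to the law of $g$ conditioned on a Borel set $\mathcal K$, gives
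$$\mathbb E\operatorname{dist}(g,\mathcal K)^2\le2\log\frac1{\mathbb P(g\in\mathcal K)}.\tag{8}$$

**Part (i).** For a scale $t\le h$, divide each face of the cube $[-1,1]^{d+1}$ into cells of side $t$. Let $I_t(w)$ be the piecewise multilinear interpolant of $w\mapsto\phi_w$ on these cells. It is a convex combination of the values at the vertices of a cell containing $w$.

The $i$th coordinate of $\phi_w-I_t(w)$ has magnitude at most $(d+1)t$. Since interpolation reproduces linear functions, this coordinate vanishes unless $|w^T\bar x_i|\le(d+1)t$.

At most $CNh$ inputs lie in the slab $|w^T\bar x|\le(d+1)h$. To see this, suppose first that $|w_l|\ge1/(2d)$ for some $l\le d$. The slab then meets at most $C$ dyadic cubes of side $h$ in each column parallel to the $l$th axis, and regularity gives the claim. Otherwise $|w_{d+1}|=1$ and $|w^T\bar x|\ge1/2$ on $[0,1]^d$. The slab is then empty unless $h\ge1/(2d+2)$, in which case the claim is trivial. Therefore
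$$\|\phi_w-I_t(w)\|\le Ct\sqrt{Nh}=C(t/h)\gamma_h.\tag{9}$$

Let $\mathcal W_h$ be the set of vertices at scale $h$. For a unit vector $w$, set $\ell_w=\|w\|_\infty I_h(w/\|w\|_\infty)$. Part (i) follows from homogeneity and (9).

**Part (ii).** We adapt the chaining argument for Gaussian small-ball probabilities (see Li and Shao, 2001). For $j\ge1$ and $t=2^{-j}h$, let $\Psi_j$ consist of the vectors $\phi_v-I_{2t}(v)$, where $v$ is a vertex at scale $t$. Then $|\Psi_j|\le C2^{jd}h^{-d}$, and by (9) its elements have norm at most $C2^{-j}\gamma_h$.

The function $I_t-I_{2t}$ is multilinear on each cell of side $t$, so its values lie in the convex hull of $\Psi_j$. Telescoping shows that every $R$ with columns orthogonal to $\mathcal S_h$ satisfies
$$\|R\|_*\le\sum_{j\ge1}\max_{\psi\in\Psi_j}\|R^T\psi\|.$$
Since $\sum_{j\ge1}2^{-j/2}<3$, the set $\mathcal K$ contains the intersection of the symmetric convex sets
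$$\mathcal K_{j,\psi}=\{g':\|\Gamma(g')^T\psi\|\le T2^{-j/2}\gamma_h/3\},\qquad\psi\in\Psi_j.$$

A centered Gaussian vector $\xi$ with $\mathbb E\|\xi\|^2\le v$ has $\mathbb E\exp(\|\xi\|^2/(4v))\le\sqrt2$, by diagonalization and Jensen's inequality. Hence $\mathbb P(g\notin\mathcal K_{j,\psi})\le2\exp(-cT^22^j)$. For large $T$, the correlation inequality gives
$$\log\frac1{\mathbb P(g\in\mathcal K)}\le Ch^{-d}\sum_{j\ge1}2^{jd}e^{-cT^22^j}\le\frac\delta2h^{-d}.$$
Now apply (8).

**Part (iii).** Let $f:\mathbb R^d\to\mathbb R^D$ be smooth and compactly supported, with Fourier transform $\mathcal Ff$. Fourier inversion in polar coordinates gives $f(x)=\int_{\mathbb S^{d-1}}p_\theta(\theta^Tx)\,d\theta$, where
$$p_\theta(t)=\frac1{2(2\pi)^d}\int_{\mathbb R}|r|^{d-1}\mathcal Ff(r\theta)e^{irt}dr\in\mathbb R^D.$$
For $|t|\le\sqrt d$, Taylor's formula reads
$$p_\theta(t)=p_\theta(-\sqrt d)\,\sigma(1)+p_\theta'(-\sqrt d)\,\sigma(t+\sqrt d)+\int_{-\sqrt d}^{\sqrt d}p_\theta''(b)\,\sigma(t-b)\,db.$$
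This represents $f$ on the unit cube with variation cost at most $C\int\|p_\theta\|_{H^2(\mathbb R)}d\theta$. The constant is independent of $D$, because the scalar Sobolev inequality can be squared and summed over coordinates. By Cauchy–Schwarz and Plancherel,
$$\|f\|_{\mathcal V}^2\le C\int(1+\|\xi\|^2)^{\frac{d+3}2}\|\mathcal Ff(\xi)\|^2d\xi\le Ch^{-(d+3)}\sum_{|\alpha|\le d+3}h^{2|\alpha|}\|\partial^\alpha f\|_{L^2}^2.\tag{10}$$

Fix a smooth function supported in $(0,1)^d$ and equal to $1$ on $[\frac14,\frac12]^d$. Let $\chi_k$ be its rescaled copies on the $h^{-d}$ dyadic cubes of side $h$, and let $\mathcal U_h$ be the span of their vectors of values.

For $f=\sum_k\chi_ku_k$ with $u_k\in\mathbb R^D$, the supports are disjoint, so (10) is at most $Ch^{-3}\sum_k\|u_k\|^2$. Regularity at scale $h/4$ shows that the matrix $G$ of values of $f$ has $\|G\|^2\ge cNh^d\sum_k\|u_k\|^2$. This proves (iii). ∎

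## Appendix B. Proof of Lemma 6

We first select many neurons, each far from the span of the preceding ones.

**Lemma 12.** *Let $\mathcal U$ be an $m$-dimensional subspace such that $\|G\|_{\mathcal V}\le\beta\|G\|$ for all matrices with columns in $\mathcal U$. Let $\mathcal S$ be a subspace and $M$ an integer with $\dim\mathcal S+M\le m/2$. Then there are unit weights $w_1,\dots,w_M$ and orthonormal vectors $z_1,\dots,z_M\perp\mathcal S$ with*
$$z_k^T\phi_{w_k}\ge\sqrt m/(2\beta).$$

**Proof.** Let the columns of $G$ be an orthonormal basis of $\mathcal U$. Given $z_1,\dots,z_{k-1}$, let $P$ project onto the orthogonal complement of $\mathcal S+\operatorname{span}\{z_1,\dots,z_{k-1}\}$. Then
$$\frac m2\le\langle PG,G\rangle\le\|PG\|_*\|G\|_{\mathcal V}\le\beta\sqrt m\max_{\|w\|=1}\|P\phi_w\|.$$
Let $w_k$ attain the maximum, and set $z_k=P\phi_{w_k}/\|P\phi_{w_k}\|$. ∎

Apply this with $\mathcal S=\mathcal S_h$ and $\mathcal U=\mathcal U_{h'}$, where $h/h'$ is a large constant. Lemma 2 covers $h'$ once $N$ is large. For every $M\le h^{-d}$, we obtain $w_k$ and orthonormal $z_k\perp\mathcal S_h$ such that $\psi_k=\psi_{w_k}$ satisfies
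$$z_k^T\psi_k=z_k^T\phi_{w_k}\ge c\gamma_h,\qquad\|\psi_k\|\le C\gamma_h,\qquad\|\psi_k\|_{\mathcal V}\le C.\tag{11}$$

**Proof of Lemma 6.** Put $s=\lfloor h^{-d}/n\rfloor$, $r=\lfloor D/n\rfloor$, and $M=sn\asymp h^{-d}$. Divide $\{1,\dots,M\}$ into $n$ groups of size $s$, and let $j(k)$ be the group of $k$. Let $u_1,\dots,u_n\in\mathbb R^D$ be the normalized indicators of disjoint sets of $r$ tasks. For $g\sim\mathcal N(0,I_M)$, define
$$\Gamma(g)=\sum_kg_kz_ku_{j(k)}^T,\qquad S=\sum_k\operatorname{sign}(g_k)\,\psi_ku_{j(k)}^T.$$
The map $\Gamma$ is an isometry, and $\mathbb E\|\Gamma(g)^T\psi\|^2=\sum_k(z_k^T\psi)^2\le\|\psi\|^2$. By independence and (11),
$$\mathbb E\langle\Gamma(g),S\rangle\ge c_1M\gamma_h,\qquad\mathbb E\|S\|^2\le CM\gamma_h^2,\qquad\|S\|_{\mathcal V}\le CM.$$

We turn $\Gamma(g)$ into a dual certificate by a projection, a device from discrepancy theory (Rothvoss, 2017). Let $g'$ be the point nearest to $g$ in the set $\mathcal K$ of Lemma 2(ii). Since $\mathcal K$ is convex and contains $0$, we have $\|g'\|\le\|g\|$. By Cauchy–Schwarz,
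$$\mathbb E|\langle\Gamma(g-g'),S\rangle|\le C\sqrt\delta\,M\gamma_h.$$
For a small constant $\delta$, the variable $X=\langle\Gamma(g'),S\rangle$ therefore has mean at least $c_1M\gamma_h/2$. Also $X\le\|\Gamma(g')\|_*\|S\|_{\mathcal V}\le CTM\gamma_h$. Hence $X\ge c_1M\gamma_h/4$ with probability at least a positive constant.

Markov's inequality for $\|g\|^2$ and $\|S\|^2$ now yields a realization for which $R_0=\Gamma(g')$ satisfies
$$\langle R_0,S\rangle\ge cM\gamma_h,\quad\|R_0\|_*\le C\gamma_h,\quad\|R_0\|\le C\sqrt M,\quad\|S\|\le C\sqrt M\gamma_h.$$

Set $F=c_2(\sqrt r/s)S$. Each nonzero column of $F$ is $c_2/s$ times a signed sum of $s$ vectors $\psi_k$, so $F\in\mathcal T_D$ for small $c_2$. Since $\sqrt r/s\asymp B/M$ and $\varepsilon\asymp B\gamma_h/\sqrt M$, we have $\|F\|\le C\varepsilon$ and $\langle R_0,F\rangle\ge c_3B\gamma_h$. If $\|G-F\|\le c\varepsilon$ with $c$ small, then
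$$C\gamma_h\|G\|_{\mathcal V}\ge\langle R_0,G\rangle\ge c_3B\gamma_h-Cc\sqrt M\varepsilon\ge c_3B\gamma_h/2.\qquad∎$$

**Remark 13.** The proofs of Lemmas 2, 6, and 12 use the inputs only through the masses of dyadic cubes. They therefore hold with $\mathbb R^N$ replaced by $L^2([0,1]^d,N\,dx)$, matrices replaced by vector-valued functions, and $\|\cdot\|_{\mathcal V}$ read as the variation norm on the cube.

## Appendix C. Proof of Corollary 8

We use the following bound of Srebro et al. (2010, Lemma 2.2), specialized to the squared loss. Suppose that a uniformly bounded class has Rademacher complexity at most $C/\sqrt N$ on every sample of size $N$. Then the squares of those members with $N^{-1}\sum_ig(x_i)^2\le\hat r$ have empirical Rademacher complexity at most $C(\hat r\log^3N/N)^{1/2}$. The unit ball of the scalar variation space is such a class (Bach, 2017).

Put $r=\log^3N/N$. Let $\hat r$ be the supremum of $N^{-1}\sum_ig(x_i)^2$ over scalar $g$ with $\|g\|_{\mathcal V}\le1$ and $\int g^2\le r$. Symmetrization gives $\mathbb E\hat r\le r+C(r\,\mathbb E\hat r)^{1/2}$, so $\hat r\le Cr$ with probability at least $0.99$. On this event, rescaling and summing over components with (1) gives, for all vector-valued $g$,
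$$\sum_i\|g(x_i)\|^2\le C\Big(N\int\|g\|^2+\log^3N\,\|g\|_{\mathcal V}^2\Big).\tag{12}$$

Take $h$, $B$, and $\varepsilon$ as in the proof of Theorem 5(c). Take $f$ from the version of Lemma 6 in Remark 13, so that $f$ does not depend on the inputs. With probability at least $0.9$, all of the following hold: the inputs are regular, (12) is valid, the matrix of values of $f$ has $\|F\|\le C\varepsilon$, and both noise events in the proof of Theorem 5(c) occur.

Suppose that a solution $\hat f$ has norm at most $B_{\max}$ and test error at most $c\rho$, with $c$ small. Lemma 6 gives $\|\hat F_\lambda\|_{\mathcal V}=\|\hat f\|_{\mathcal V}\ge c'B$. Applying (12) to $\hat f-f$, whose norm is at most $2B_{\max}$, gives $\|Z\|^2\le Cc\,\varepsilon^2$.

Thus (6) holds, and Steps (i) and (ii) give $\|Z\|^2\ge c''\varepsilon^2$. The constant $c''$ does not depend on $c$, so this is a contradiction when $c$ is small. ∎

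## Appendix D. Proof of Theorem 9

Constants in this appendix depend only on $L$.

**Step (i): The cost of interpolation.** Let $K=\mathbb E\phi_w\phi_w^T$ with $w\sim\mathcal N(0,I_{d+1})$. Then $K_{ij}=2k(t_{ij})$, where $t_{ij}=(1+x_i^Tx_j)/2$ and
$$k(t)=\frac{\sqrt{1-t^2}+t(\pi-\arccos t)}{2\pi}$$
is the arc-cosine kernel (Cho and Saul, 2009). We have $k(0),k'(0)>0$ and $k''(t)=(2\pi)^{-1}(1-t^2)^{-1/2}$. All Taylor coefficients of $k$ are thus nonnegative, and the coefficient of $t^p$ is at least $cp^{-5/2}$ for even $p\ge2$.

The matrices $(t_{ij}^p)$ are positive semidefinite. Since $0\le t_{ij}\le3/4$ off the diagonal, they dominate $I/2$ for $p\ge C\log N$. Hence $K\succeq c(\log N)^{-3/2}I$. Applying Cauchy–Schwarz to $G=\mathbb E[\phi_w\phi_w^TK^{-1}G]$ gives
$$\|G\|_{\mathcal V}^2\le(d+1)\operatorname{tr}(G^TK^{-1}G)\le\|G\|^2/\kappa,\qquad\kappa=\frac c{d\log^{3/2}N}\le1.\tag{13}$$

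**Step (ii): The deep penalty.** Let $\|G\|_{(L)}$ be the infimum of $\prod_l\|W_l\|$ over depth-$L$ networks with values $G$. Rescaling the layers shows that the fitted values of (7) minimize $\frac12\|Y-G\|^2+\Omega(G)$, where
$$\Omega(G)=\alpha\|G\|_{(L)}^{2/L},\qquad\alpha=\lambda L/2.$$
We have
$$\Omega(G+G')\le\Omega(G)+\Omega(G'),\qquad\Omega(G)\le4\alpha d\,\|G\|_{\mathcal V}^{2/L}.\tag{14}$$
For the first inequality, place two networks side by side. For the second, carry $(\sigma(\bar x),\sigma(-\bar x))$ through $L-2$ layers and finish with a balanced shallow network. This gives $\|G\|_{(L)}\le\sqrt2(2d+2)^{(L-2)/2}\|G\|_{\mathcal V}$.

Let $\mathcal A_l\subset\mathbb R^N$ be the set of activation vectors of single neurons in layer $l$, over networks with all $\|W_{l'}\|\le1$. The activation matrix of layer $l$ in such a network has columns $c_ka_k$, with $a_k\in\mathcal A_l$ and $\sum_kc_k^2\le1$. With $\mathcal A=\mathcal A_{L-1}$, it follows that
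$$|\langle R,G\rangle|\le\|G\|_{(L)}\sup_{a\in\mathcal A}\|R^Ta\|.\tag{15}$$

Let $\omega_l=\mathbb E\sup_{a\in\mathcal A_l}|g^Ta|$ for a standard Gaussian $g$. The same description of the columns and Gaussian contraction give $\omega_l\le2\omega_{l-1}$ and $\omega_1\le2\sqrt{2N}$, as in Neyshabur et al. (2015). Thus
$$\sup_{a\in\mathcal A}\|a\|\le\sqrt{2N},\qquad\mathbb E\sup_{a\in\mathcal A}|g^Ta|\le C\sqrt N.\tag{16}$$

**Step (iii): The upper bound.** By (16) and Gaussian concentration in each column, $\mathbb E\sup_{a\in\mathcal A}\|\Xi^Ta\|^2\le CND$. For a suitable $\tau=C\sqrt{ND}$, the set
$$\mathcal K=\Big\{R:\sup_{a\in\mathcal A}\|R^Ta\|\le\tau,\ \|R\|^2\le4ND\Big\}$$
therefore has Gaussian measure at least $1/2$. By (8), $\Xi=\Xi_1+\Xi_2$ with $\Xi_2\in\mathcal K$ and $\mathbb E\|\Xi_1\|^2\le2$.

Choose $\lambda$ so that $\alpha=\tau^{2/L}(4ND)^{1-2/L}$. By (15) and the inequality $\min\{u,v\}\le u^{2/L}v^{1-2/L}$,
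$$\langle\Xi_2,Z\rangle-\tfrac14\|Z\|^2\le\min\big\{\tau(\|\hat F\|_{(L)}+\|F\|_{(L)}),\,4ND\big\}\le\Omega(\hat F)+\Omega(F).$$
Optimality gives $\frac12\|Z\|^2+\Omega(\hat F)\le\langle\Xi,Z\rangle+\Omega(F)$. Together these yield $\|Z\|^2\le16\|\Xi_1\|^2+16\Omega(F)$. By (1) and (14),
$$\Omega(F)\le4\alpha dD^{2/L}\le Cd\,ND\,(D/N)^{1/L}.$$
This proves (a).

**Step (iv): The hard tasks.** Let $s=\lceil(N/D)^{1/L}\rceil$ and $M=sD$. Since $N/D\ge8$ and $L\ge3$, we have $M\le N/2$. Lemma 12 with $\mathcal U=\mathbb R^N$, $\mathcal S=\{0\}$, and (13) gives $w_k$ and orthonormal $z_k$ with $z_k^T\phi_{w_k}\ge\sqrt{\kappa N}/2$.

Assign $s$ indices to each task, and let $j(k)$ be the task of index $k$. For independent uniform signs, put
$$S=\sum_k\epsilon_k\phi_{w_k}e_{j(k)}^T,\qquad R_0=\sum_k\epsilon_kz_ke_{j(k)}^T.$$

We use the chaos bound of Krahmer et al. (2014), combined with the majorizing measure theorem (Talagrand, 1987), in the following form. If $a\mapsto A_a$ is a linear map into matrices with $\|A_a\|\le\|a\|$, then
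$$\mathbb E\sup_{a\in\mathcal A}\|A_a\epsilon\|\le C\Big(\sup_{a\in\mathcal A}\|a\|+\mathbb E\sup_{a\in\mathcal A}|g^Ta|\Big).$$
Take $(A_a)_{jk}=z_k^Ta$ if $j=j(k)$, and $0$ otherwise. Then $A_a\epsilon=R_0^Ta$, so (16) gives $\mathbb E\sup_a\|R_0^Ta\|\le C\sqrt N$. Also $\mathbb E\|S\|^2\le2MN$.

The variable $\langle R_0,S\rangle$ has mean at least $M\sqrt{\kappa N}/2$. Its centered part $X$ has degree two in the signs, so hypercontractivity gives $\mathbb EX^4\le81(\mathbb EX^2)^2$. By Hölder's inequality, $2\mathbb EX_+=\mathbb E|X|\ge\frac19(\mathbb EX^2)^{1/2}$, and hence $\mathbb P(X\ge0)\ge1/324$. By Markov's inequality, we can fix signs such that
$$\langle R_0,S\rangle\ge\tfrac12M\sqrt{\kappa N},\qquad\|S\|^2\le CMN,\qquad\sup_{a\in\mathcal A}\|R_0^Ta\|\le C\sqrt N.$$
Set $F=(t/s)S\in\mathcal T_D$, where $t^2=c_1\kappa d^{-3/2}\le1$ and $c_1$ is a small constant.

**Step (v): The lower bound.** By (F1), we may assume that $\|\Xi\|^2\ge ND/4$. Suppose that some minimizer, for some $\lambda$, has
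$$\|Z\|^2\le\frac{t^2\kappa ND}{16s}.\tag{17}$$
Since $\|R_0\|=\sqrt M$, we get $\langle R_0,\hat F\rangle\ge tD\sqrt{\kappa N}/4$. By (15), $\|\hat F\|_{(L)}\ge ctD\sqrt\kappa$. Also $\|\hat F\|^2\le Ct^2ND/s$.

The function $u\mapsto\frac12\|Y-u\hat F\|^2+u^{2/L}\Omega(\hat F)$ has a minimum at $u=1$. Its second derivative there is nonnegative, so $\frac2L(1-\frac2L)\Omega(\hat F)\le\|\hat F\|^2$. Since $L\ge3$, this gives
$$\alpha\le C\,\frac{t^2ND}s\,(t^2D^2\kappa)^{-1/L}.\tag{18}$$

Next compare $\hat F$ with the interpolant $Y=\hat F+R$. By optimality, (14), and (13),
$$\tfrac12\|R\|^2\le\Omega(Y)-\Omega(\hat F)\le\Omega(R)\le4\alpha d\,(\|R\|^2/\kappa)^{1/L}.$$
Since $\|R\|\ge\|\Xi\|-\|Z\|\ge\sqrt{ND}/4$, we obtain
$$\alpha\ge c\,\kappa^{1/L}(ND)^{1-1/L}/d.\tag{19}$$

Combining (18), (19), and $s\ge(N/D)^{1/L}$ gives $\kappa^{2/L}/d\le Ct^{2-2/L}$. However, $L\ge3$ and $\kappa\le1$ imply $t^{2-2/L}\le c_1^{2/3}\kappa^{2/L}/d$. This is a contradiction for small $c_1$. Hence (17) fails, and
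$$\operatorname{err}(\hat F)\ge c\,\kappa^2d^{-3/2}(D/N)^{1/L}.$$
Substituting $\kappa$ from (13) proves (b). ∎

## Appendix E. Proof of Theorem 11

**Part (a).** Let $h$ be the smallest scale with $M:=h^{-d}\le D_*/2$. Then $M\asymp D_*$ and $Nh^{d+3}\ge1$. Take $w_k$ and $z_k$ as in (11). Let $F$ contain each $\phi_{w_k}$ as a column $r=\lfloor D/M\rfloor$ times, with all remaining columns zero.

*Step (i): Many singular values are large.* The $M\times M$ matrix $(z_k^T\phi_{w_l})=(z_k^T\psi_l)$ has trace at least $c_1M\gamma_h$ and Frobenius norm at most $C\sqrt M\gamma_h$. If $p'$ of its singular values exceed $c_1\gamma_h/2$, then
$$c_1M\gamma_h\le c_1M\gamma_h/2+C\sqrt{p'M}\,\gamma_h.$$
Thus $p'\ge p:=\lceil c_2M\rceil$ for a constant $c_2\le1/2$.

Write a singular value decomposition $F=\sum_{l\le M}s_la_lb_l^T$, with the $s_l$ in decreasing order. Projection onto the span of the $z_k$ does not increase singular values, and repeating each column $r$ times multiplies them by $\sqrt r$. Hence
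$$s_p^2\ge cr\gamma_h^2\ge cDNh^{d+3}\ge cD.$$

*Step (ii): A prior on rotations of $F$.* Choose $\tau^2=c_3D$ with $\tau\le s_p$ and $c_3\le1/48$. Let $q_1,\dots,q_p\in\mathbb R^D$ be a uniformly random orthonormal family orthogonal to all the $b_l$. It exists because $p\le M\le D/2$. Put
$$F'=\sum_{l\le p}a_l\Big(\sqrt{s_l^2-\tau^2}\,b_l+\tau q_l\Big)^T+\sum_{l>p}s_la_lb_l^T.$$
The right factors remain orthogonal with norms $s_l$, so $F'=FQ$ for some orthogonal $Q$. The noise is rotation invariant, so an equivariant learner has the same risk at $F$ and at $F'$. Its risk at $F$ is therefore at least the Bayes risk under this prior.

*Step (iii): The Bayes risk.* The squared error is at least $\sum_{l\le p}\|(\hat F-F')^Ta_l\|^2$. To bound the $l$th term, reveal all $q_{l'}$ with $l'\ne l$. Then $q_l$ is uniform on the unit sphere of a known subspace of dimension $m=D-M-p+1\ge D/4$.

Also reveal the magnitudes of the coordinates $q_{li}$ of $q_l$ in an orthonormal basis of that subspace. Their signs are independent and uniform. Each sign enters the data through one Gaussian measurement with mean $\pm\tau|q_{li}|$ and variance $1$. By (F2), the $l$th term has expectation at least
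$$\sum_{i\le m}\mathbb E\big[\tau^2q_{li}^2(1-2\tau^2q_{li}^2)\big]=\tau^2-\frac{6\tau^4}{m+2}\ge\frac{\tau^2}2.\tag{20}$$
Summing over $l$ gives $\mathbb E\|\hat F-F\|^2\ge cMD$, as required.

For test error, carry out Steps (i) and (ii) in $L^2([0,1]^d,N\,dx)$, using Remark 13. In Step (iii), also reveal the inputs and all signs but the one being estimated. Its measurement then has mean $\pm\tau|q_{li}|\eta_l$, where $\eta_l^2=\sum_{k\le N}a_l(x_k)^2$ is independent of the prior and has mean $1$. Thus (20) is unchanged.

**Part (b).** We first construct an estimator that is accurate on all rotations of $\mathcal T_D$. Let $\mathcal Q$ be a $1/N$-net of the orthogonal group in operator norm, with $|\mathcal Q|\le(3N)^{D^2}$. Draw an independent copy $\Xi'$ of $\Xi$. The matrices $Y^\pm=Y\pm\Xi'$ are independent, with mean $F$ and noise variance $2$.

For each $Q\in\mathcal Q$, apply separate training, tuned as in Theorem 5(a), to $Y^+Q^T/\sqrt2$. Multiply the result on the right by $\sqrt2Q$ and call it $\hat F_Q$. Return the candidate $\hat F$ that is nearest to $Y^-$.

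Suppose that $F=F_0Q_0$ with $F_0\in\mathcal T_D$, and let $Q$ be the net point nearest to $Q_0$. Then $\|FQ^T-F_0\|^2\le CD/N$. Inequality (5) with $G=F_0/\sqrt2$ gives
$$\mathbb E\|\hat F_Q-F\|^2\le CDN^{d/(2d+3)}.$$
The selection rule gives
$$\|\hat F-F\|^2\le\|\hat F_Q-F\|^2+2\xi\|\hat F-\hat F_Q\|.$$
Here, conditionally on $Y^+$, the variable $\xi$ is the largest magnitude among at most $|\mathcal Q|$ centered Gaussians of variance $2$. Hence $\mathbb E\xi^2\le CD^2\log N$, and
$$\mathbb E\|\hat F-F\|^2\le C\big(DN^{d/(2d+3)}+D^2\log N\big).$$

Finally, draw a uniformly random orthogonal matrix $O$, apply this estimator to $YO$, and multiply the result on the right by $O^T$. The resulting learner is equivariant and satisfies the same bound. ∎

## References

- F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR*, 18, 2017.
- A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*, 39, 1993.
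- P. Bellec. The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230, 2018.
- Y. Cho and L. Saul. Kernel methods for deep learning. *NeurIPS*, 2009.
- L. Collins, H. Hassani, M. Soltanolkotabi, A. Mokhtari, and S. Shakkottai. Provable multi-task representation learning by two-layer ReLU neural networks. *ICML*, 2024.
- J. Huang and T. Zhang. The benefit of group sparsity. *Ann. Statist.*, 38, 2010.
- A. Jacot. Implicit bias of large depth networks: a notion of rank for nonlinear functions. *ICLR*, 2023.
- A. Khan. Capacity and redundancy trade-offs in multi-task learning. arXiv:2607.16554, 2026.
- F. Krahmer, S. Mendelson, and H. Rauhut. Suprema of chaos processes and the restricted isometry property. *Comm. Pure Appl. Math.*, 67, 2014.
- W. Li and Q.-M. Shao. Gaussian processes: inequalities, small ball probabilities and applications. *Handbook of Statistics*, 19, 2001.
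- T. Mao, J. Siegel, and J. Xu. Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform. arXiv:2408.10996, 2024.
- A. Maurer, M. Pontil, and B. Romera-Paredes. The benefit of multitask representation learning. *JMLR*, 17, 2016.
- J. Nakhleh, J. Shenouda, and R. Nowak. The effects of multi-task learning on ReLU neural network functions. arXiv:2410.21696, 2024.
- S. Negahban and M. Wainwright. Simultaneous support recovery in high dimensions: benefits and perils of block $\ell_1/\ell_\infty$-regularization. *IEEE Trans. Inf. Theory*, 57, 2011.
- B. Neyshabur, R. Tomioka, and N. Srebro. Norm-based capacity control in neural networks. *COLT*, 2015.
- A. Ng. Feature selection, $L_1$ vs. $L_2$ regularization, and rotational invariance. *ICML*, 2004.
- G. Obozinski, M. Wainwright, and M. Jordan. Support union recovery in high-dimensional multivariate regression. *Ann. Statist.*, 39, 2011.
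- G. Ongie and R. Parhi. Representation costs in data science: foundations and the quasi-Banach spaces of deep neural networks. arXiv:2606.14954, 2026.
- R. Parhi and R. Nowak. Near-minimax optimal estimation with shallow ReLU neural networks. *IEEE Trans. Inf. Theory*, 69, 2023.
- T. Rothvoss. Constructive discrepancy minimization for convex sets. *SIAM J. Comput.*, 46, 2017.
- T. Royen. A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East J. Theor. Stat.*, 48, 2014.
- J. Shenouda, R. Parhi, K. Lee, and R. Nowak. Variation spaces for multi-output neural networks: insights on multi-task learning and network compression. *JMLR*, 25, 2024.
- J. Siegel and J. Xu. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. *Found. Comput. Math.*, 24, 2024.
- N. Srebro, K. Sridharan, and A. Tewari. Smoothness, low noise and fast rates. *NeurIPS*, 2010.
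- M. Talagrand. Regularity of Gaussian processes. *Acta Math.*, 159, 1987.
- M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 6, 1996.
- M. Warmuth and S. Vishwanathan. Leaving the span. *COLT*, 2005.
- J.-Q. Yang and L. Shi. Variation spaces for encoder–decoder neural operators: approximation and generalization. arXiv:2606.01244, 2026.
- Y. Yang and D.-X. Zhou. Nonparametric regression using over-parameterized shallow ReLU neural networks. *JMLR*, 25, 2024.
- T. Yu, S. Kumar, A. Gupta, S. Levine, K. Hausman, and C. Finn. Gradient surgery for multi-task learning. *NeurIPS*, 2020.
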